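\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\title{Prudent Rationalizability and Iterated Admissibility:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Vito (2025, \textit{TARK}) defines \textit{prudent rationalizability} by nested restrictions on non-standard beliefs, and states that in finite games with observed actions it coincides, round by round, with \textit{iterated admissibility}. The statement needs a correction. If a strategy must be optimal even at histories that it precludes, as in De Vito's main definition, equality can fail; we prove that it holds up to realization equivalence. If optimality is required only at the histories that a strategy allows, we prove exact equality. Both results come from one short induction, whose only outside tool is the separation of convex sets. The same method shows that, under either requirement, De Vito's procedure coincides exactly with its counterpart for standard probabilities (Heifetz et al.\ 2021, \textit{BEJTE}).
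\end{abstract}

\section{Introduction}

\textit{Prudent rationalizability} (Heifetz et al.\ 2021) describes players of a sequential game who reason by forward induction and are also cautious: they give positive probability to every profile of the co-players that has survived so far and agrees with what they observe. The original definition deletes strategies. De Vito (2025) recast it as a procedure that deletes non-standard beliefs, in the spirit of the best rationalization principle (Battigalli 1996). His main result, Theorem 1, says that in a finite game with observed actions this procedure and iterated admissibility select the same strategies in every round. His Theorem 2 says that the new procedure agrees with the original one.

Our purpose is to give a short, self-contained proof. One point has to be settled first: \textit{Theorem 1 is false as printed}. Its notion of best reply constrains a strategy at histories that the strategy itself precludes, and admissibility cannot do this (Example 1). For that notion, we prove that the two procedures agree up to realization equivalence. For weak sequential best replies, the variant announced at the end of De Vito (2025, Section 6), we prove that they agree exactly. Theorem 2 needs no correction, and we prove it for both notions.

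De Vito's proof starts from Lemma E.1 of Brandenburger et al.\ (2008), also credited to Veronesi (1997). By that lemma, a strategy surviving $n$ rounds is, for each $m<n$, optimal among \textit{all} strategies against some belief whose support is the set of co-players' profiles surviving $m$ rounds. These $n$ beliefs are assembled into a polynomial in an infinitesimal $\epsilon$, and orders of magnitude are then compared case by case.

We need neither the lemma nor the comparison. Let a strategy $s$ survive $n+1$ rounds of admissibility. By induction, it is a best reply to a belief $w$ permitted in round $n$. Separation gives a standard belief $p$ against which $s$ is best among the \textit{survivors} of round $n$. The belief
\[
p+\epsilon w
\]
is permitted in round $n+1$, and hence in round $n$. So any best reply to it is a survivor of round $n$, and $s$ does at least as well as that survivor against both $p$ and $w$. Thus the nesting of the belief sets does the work of the quoted lemma.

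The ingredients have earlier sources. The static characterization, with lexicographic beliefs, is due to Stahl (1995). Forming $p+\epsilon w$ is the non-standard way of placing a new primary hypothesis in front of a lexicographic belief, a familiar construction (see Blume et al.\ 1991, Perea 2012). Comparing a strategy with a best reply that must have survived is a usual device in work on rationalizability (cf.\ Pearce 1984, Battigalli 1997), and Brandenburger et al.\ (2008) prove their lemma by a related perturbation. Our separation step is the classical one behind Lemma 4 of Pearce (1984); Kambhampati (2026) treats one round of admissibility for general convex sets of decisions. For the original definition of prudent rationalizability, the link with iterated admissibility is known through conditional dominance: see Brandenburger and Friedenberg (2011) and Schipper (2026), who also covers unawareness. What we add is the single induction, the correction, and a proof of Theorem 2 that compares the two procedures directly. We do not consider unawareness.

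\textit{Organization}. Sections 2--5 recall the definitions of De Vito (2025). Section 6 gives the counterexample and the two theorems, which are proved in the Appendix.

\section{Preliminaries}

The hyperreal line ${}^{\ast}\mathbb{R}$ is an ordered field that extends $\mathbb{R}$. A hyperreal $x$ is \textbf{finite} if $|x|<k$ for some $k\in\mathbb{N}$, and \textbf{infinitesimal} if $|x|<1/k$ for all $k\in\mathbb{N}$. We fix one infinitesimal $\epsilon>0$. Its product with any finite number is infinitesimal.

For $x,y\geq 0$, write $x\ll y$ if $kx<y$ for all $k\in\mathbb{N}$. Equivalently, $y>0$ and $x/y$ has standard part zero. This relation is preserved if we lower $x$, raise $y$, or multiply both by a positive hyperreal. It holds whenever $x$ is infinitesimal and $y$ is a positive real number.

For a finite set $X$, we write $\Delta(X)$ and ${}^{\ast}\Delta(X)$ for the probability measures on $X$ with real and with hyperreal values. We also put $\mathbb{N}_0:=\mathbb{N}\cup\{0\}$.

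Two textbook facts about Euclidean space are used without proof (Rockafellar 1970, Theorem 19.1 and Corollary 11.4.2). First, a finitely generated convex cone is closed. Second, if $K$ and $L$ are disjoint nonempty closed convex sets and $L$ is bounded, then some vector $p$ satisfies $\sup_{x\in K}p\cdot x<\min_{y\in L}p\cdot y$.

\section{Framework}

\subsection{Finite Games with Observed Actions}

We fix a \textbf{finite game with observed actions}. It has a finite set $I$ of players and a finite tree of histories, which are sequences of action profiles. The terminal histories form the set $Z$. The others form the set $H$, which contains the empty history $\varnothing$. At each $h\in H$, the players observe $h$ and choose simultaneously from finite nonempty sets $A_i(h)$; player $i$ is \textbf{active} if $A_i(h)$ is not a singleton. Utilities are given by $u_i:Z\rightarrow\mathbb{R}$. We write $g\preceq h$ if $g$ is a prefix of $h$, and $g\prec h$ if it is a proper prefix.

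The strategy sets are $S_i:=\times_{h\in H}A_i(h)$. For any family of sets $(X_j)_{j\in I}$, we put $X:=\times_{j\in I}X_j$ and $X_{-i}:=\times_{j\neq i}X_j$. The map $\zeta:S\rightarrow Z$ gives the path of a strategy profile, and $U_i:=u_i\circ\zeta$.

A strategy of $i$ \textbf{allows} $h$ if, at every $g\prec h$, it picks the action of $i$ that leads toward $h$. Let $S_i(h)$ be the set of such strategies. The path of a profile passes through $h$ exactly when all its components allow $h$.

Strategies $s_i$ and $r_i$ are \textbf{realization equivalent} if $\zeta(s_i,s_{-i})=\zeta(r_i,s_{-i})$ for all $s_{-i}\in S_{-i}$. For $X_i\subseteq S_i$, let $[X_i]$ be the set of strategies that are realization equivalent to some member of $X_i$.

\subsection{Conditional Beliefs}

The conditioning events of player $i$ are the sets $S_{-i}(h)$ with $h\in H$. One of them is $S_{-i}(\varnothing)=S_{-i}$.

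\begin{definition}
A \textbf{conditional non-standard probability system} (\textbf{CNPS}) $\mu$ of player $i$ assigns to each conditioning event $C$ a measure $\mu(\cdot|C)\in{}^{\ast}\Delta(S_{-i})$ with $\mu(C|C)=1$, subject to the \textbf{chain rule}: for all conditioning events $C'\subseteq C$ and all $F\subseteq C'$,
\begin{equation}\label{chain}
\mu(F|C)=\mu(F|C')\,\mu(C'|C).
\end{equation}
A real-valued CNPS is a \textbf{conditional probability system} (\textbf{CPS}).
\end{definition}

\section{c-Strong Belief}

De Vito's restriction on beliefs combines cautious belief (Catonini and De Vito 2024) with strong belief (Battigalli and Siniscalchi 2002).

\begin{definition}
A CNPS $\mu$ of player $i$ \textbf{c-strongly believes} $E\subseteq S_{-i}$ if
\[
\mu\big(S_{-i}\setminus E\,\big|\,S_{-i}(h)\big)\ll\mu\big(s_{-i}\,\big|\,S_{-i}(h)\big)
\]
for all $h\in H$ and all $s_{-i}\in E\cap S_{-i}(h)$.
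\end{definition}

In particular, c-strong belief in $S_{-i}$ gives every profile positive initial probability.

\section{Solution Procedure}

Let $s_i^h$ be the strategy that allows $h$ and agrees with $s_i$ except possibly at proper prefixes of $h$. If $s_i$ allows $h$, then $s_i^h=s_i$. We call $s_i$ \textbf{optimal} for a CNPS $\mu$ if
\begin{equation}\label{opt}
s_i^h\in\arg\max_{r_i\in S_i(h)}\ \sum_{s_{-i}\in S_{-i}(h)}U_i(r_i,s_{-i})\,\mu\big(s_{-i}\,\big|\,S_{-i}(h)\big)
\end{equation}
at every \textbf{tested} history $h$. De Vito (2025) considers two choices, which we name after his best-reply correspondences.
\begin{itemize}
\item In the \textbf{$\rho$-version} (sequential best replies), every $h\in H$ is tested.
\item In the \textbf{$\bar\rho$-version} (weak sequential best replies), $h\in H$ is tested if and only if $s_i$ allows it.
\end{itemize}

\begin{definition}
Put $S_i^0:=S_i$ for each $i\in I$. For $n\geq 1$, let $S_i^n$ consist of the strategies that are optimal for some CNPS that c-strongly believes each of $S_{-i}^0,\dots,S_{-i}^{n-1}$.
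\end{definition}

The restrictions on beliefs accumulate, so $S_i^{n+1}\subseteq S_i^n$ in both versions.

\section{Results}

\begin{definition}
Put $\hat S_i^0:=S_i$ for each $i\in I$. Let $\hat S_i^{n+1}$ consist of those $s_i\in\hat S_i^n$ for which there is no $\sigma_i\in\Delta(\hat S_i^n)$ such that
\[
\sum_{r_i\in\hat S_i^n}\sigma_i(r_i)\,U_i(r_i,s_{-i})\geq U_i(s_i,s_{-i})\quad\text{for all }s_{-i}\in\hat S_{-i}^n,
\]
with at least one strict inequality. This procedure is \textbf{iterated admissibility}.
\end{definition}

These sets are nonempty, because a member of $\hat S_i^n$ with the largest total payoff against $\hat S_{-i}^n$ survives the next round. Theorem 1 of De Vito (2025) asserts that $S^n=\hat S^n$ in the $\rho$-version. The following game refutes this.

\begin{example}
Player 1 chooses Out, which pays her $2$, or In. After In she chooses $L$, which pays $1$, or $R$, which pays $0$. Player 2 is never active. Both $(\text{Out},L)$ and $(\text{Out},R)$ belong to $\hat S_1^1$. But $(\text{Out},R)$ violates \eqref{opt} after In, so the $\rho$-version gives $S_1^1=\{(\text{Out},L)\}$.
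\end{example}

The faulty step infers optimality at every history from ex ante optimality against a full-support belief. That inference is valid only at the histories that the strategy allows. Here is the corrected statement.

\begin{theorem}
In every finite game with observed actions, for all $n\in\mathbb{N}_0$ and $i\in I$:

(i) in the $\bar\rho$-version, $S_i^n=\hat S_i^n$;

(ii) in the $\rho$-version, $[S_i^n]=\hat S_i^n$.
\end{theorem}

So the printed identity is always true of reduced strategies, that is, of realization equivalence classes. It is true of strategies exactly when each $S_i^n$ is a union of such classes. This is the case, for instance, if no player is active twice along a path, since the two versions then coincide.

We turn to the procedure of Heifetz et al.\ (2021), in the form that De Vito (2025) gives it for games without unawareness.

\begin{definition}
Put $\bar S_i^0:=S_i$ for each $i\in I$. Let $\bar S_i^{n+1}$ consist of those $s_i\in\bar S_i^n$ that are optimal for some CPS $\mu$ with the following property: for every conditioning event $C$ that meets $\bar S_{-i}^n$, the support of $\mu(\cdot|C)$ is $C\cap\bar S_{-i}^n$.
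\end{definition}

\begin{theorem}
In every finite game with observed actions, if both procedures use the $\rho$-version or both use the $\bar\rho$-version, then $S^n=\bar S^n$ for all $n\in\mathbb{N}_0$.
\end{theorem}

The $\rho$-version is De Vito's Theorem 2 as printed. His proof passes through the identity $\bar S^n=\hat S^n$, which also fails in Example 1. Our proof avoids that identity.

\section*{Appendix: Proofs of Theorem 1 and Theorem 2}

The arguments apply to both versions unless one is named. Given a player $i$, abbreviate $T:=S_{-i}$, $T(h):=S_{-i}(h)$ and $T^m:=S_{-i}^m$. The letters $r,s$ denote strategies of $i$.

It is convenient not to normalize beliefs. A \textbf{weight} is any map $w$ from $T$ to the non-negative finite hyperreals, the zero map included. For $E\subseteq T$ and $d:T\rightarrow\mathbb{R}$, put
\[
w(E):=\sum_{t\in E}w(t),\qquad w\cdot d:=\sum_{t\in T}w(t)d(t),\qquad V_h(s,w):=\sum_{t\in T(h)}w(t)\,U_i(s^h,t).
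\]
We say that:
\begin{itemize}
\item $w$ \textbf{cautiously believes} $E$ if $w(T\setminus E)\ll w(t)$ for all $t\in E$;
\item $w$ \textbf{justifies} $s$ if $s$ maximizes $V_h(\cdot,w)$ over $S_i$ at every history $h$ tested for $s$;
\item $s$ is an \textbf{ex ante best reply} to $w$ if it maximizes $U_i(\cdot,w):=V_\varnothing(\cdot,w)$ over $S_i$.
\end{itemize}
Let $W_i^n$ be the set of weights that cautiously believe $T^m$ for all $m<n$. Let $B_i^n$ be the set of strategies that are ex ante best replies to some member of $W_i^n$. Both sets decrease with $n$.

The first lemma is the routine passage from the tree to the strategic form.

\begin{lemma}
Let $n\in\mathbb{N}_0$.

(i) $s\in S_i^n$ if and only if some $w\in W_i^n$ justifies $s$.

(ii) $B_i^n=[S_i^n]$. In the $\bar\rho$-version, moreover, $B_i^n=S_i^n$.
\end{lemma}

\noindent\textbf{Proof}. (i) For $n=0$, use the zero weight. Let $n\geq 1$. If a CNPS $\mu$ witnesses $s\in S_i^n$, then $w:=\mu(\cdot|T)$ lies in $W_i^n$. By \eqref{chain}, its restriction to $T(h)$ is a non-negative multiple of $\mu(\cdot|T(h))$, so $w$ justifies $s$.

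Conversely, let $w\in W_i^n$ justify $s$. It is strictly positive, since it cautiously believes $T^0=T$. So $\mu(F|C):=w(F\cap C)/w(C)$ defines a CNPS, for which $s$ is optimal. This CNPS c-strongly believes $T^m$ for each $m<n$, because $w(C\setminus T^m)\leq w(T\setminus T^m)\ll w(t)$ for all $t\in C\cap T^m$.

(ii) The root is always tested, and equivalent strategies have the same payoffs, so (i) gives $[S_i^n]\subseteq B_i^n$. Now let $s$ be an ex ante best reply to $w\in W_i^n$, and drop $w$ from the notation. Suppose that $s$ falls short of the maximum of $V_h$ by $\delta>0$. \textit{Repair} it at $h$: let $s'$ copy a maximizer of $V_h$ at $h$ and its successors, and copy $s$ elsewhere. Only paths through $h$ are affected. Hence, for every $g\in H$ no longer than $h$,
\begin{equation}\label{repair}
V_g(s')-V_g(s)=
\begin{cases}
\delta & \text{if }g\preceq h\text{ and }s^g\text{ allows }h,\\
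0 & \text{otherwise.}
\end{cases}\tag{A.1}
\end{equation}
Since $s$ maximizes $V_\varnothing$, the case $g=\varnothing$ shows that $s$ does not allow $h$. In the $\bar\rho$-version, therefore, $w$ justifies $s$, and $s\in S_i^n$.

It also follows that $s'$ is equivalent to $s$, and so is again an ex ante best reply. For the $\rho$-version, go through $H$ in order of increasing length and repair wherever needed. By \eqref{repair}, no repair spoils optimality at a history treated earlier. The final strategy is equivalent to $s$ and maximizes every $V_h$, so $s\in[S_i^n]$.\hfill$\blacksquare$

\begin{lemma}
Let $E\subseteq T$ be nonempty, and let $D$ be a finite set of real functions on $T$. The following are equivalent.

(a) No non-negative real combination of members of $D$ is non-negative on $E$ and positive somewhere on $E$.

(b) Some real weight $p$ with support $E$ satisfies $p\cdot d\leq 0$ for all $d\in D$.

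(c) Some weight $w$ that cautiously believes $E$ satisfies $w\cdot d\leq 0$ for all $d\in D$.
\end{lemma}

\noindent\textbf{Proof}. Assume (a). The restrictions to $E$ of the members of $D$ generate a closed convex cone $K\subseteq\mathbb{R}^E$ that misses $\Delta(E)$. Choose $p$ with $\sup_{x\in K}p\cdot x<\min_{y\in\Delta(E)}p\cdot y$. The left side is $0$, since $K$ is a cone, and the right side is $\min_{t\in E}p(t)$. Extending $p$ by zero gives (b).

Given (b), the choice $w=p$ gives (c).

Assume (c). If a combination $d$ were non-negative on $E$ and positive at $t\in E$, we would have
\[
0\geq w\cdot d\geq d(t)\,w(t)-\big(\max_T|d|\big)\,w(T\setminus E)>0,
\]
because $w(T\setminus E)\ll w(t)$. So (a) holds.\hfill$\blacksquare$

\begin{lemma}
If $w\in W_i^n$ and $p$ is a real weight with support $T^n$, then $p+\epsilon w\in W_i^{n+1}$.
\end{lemma}

\noindent\textbf{Proof}. Let $m\leq n$ and $t\in T^m$. As $T^n\subseteq T^m$, the new weight of $T\setminus T^m$ is $\epsilon w(T\setminus T^m)$. This is $\ll\epsilon w(t)$ if $m<n$. It is $\ll p(t)$ if $m=n$, being infinitesimal.\hfill$\blacksquare$

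\bigskip

\noindent\textbf{Proof of Theorem 1}. By Lemma 1(ii), it suffices to prove that $B_i^n=\hat S_i^n$ for all $i$. We use induction on $n$.

(\textit{Basis step}) Every strategy is an ex ante best reply to the zero weight.

(\textit{Inductive step}) Assume the claim for $n$. Both $B_i^{n+1}$ and $\hat S_i^{n+1}$ lie in $B_i^n=\hat S_i^n$, so fix $s$ in this set. We apply Lemma 2 to
\[
E:=T^n,\qquad D:=\{U_i(r,\cdot)-U_i(s,\cdot):r\in B_i^n\}.
\]
For each co-player $j$ we have $\hat S_j^n=B_j^n=[S_j^n]$. Thus $E$ is nonempty, and any combination of members of $D$ takes the same set of values on $E$ as on $\hat S_{-i}^n$. Condition (a) therefore says precisely that $s\in\hat S_i^{n+1}$.

If $s\in B_i^{n+1}$, then (c) holds, and so $s\in\hat S_i^{n+1}$.

Conversely, let $s\in\hat S_i^{n+1}$. Take $p$ from (b), and take $w\in W_i^n$ to which $s$ is an ex ante best reply. By Lemma 3, $p+\epsilon w\in W_i^{n+1}$. Since $S_i$ is finite, this weight has an ex ante best reply $r$, and $r\in B_i^{n+1}\subseteq B_i^n$. By the choice of $p$ and $w$,
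\[
U_i(r,p)+\epsilon\,U_i(r,w)\leq U_i(s,p)+\epsilon\,U_i(s,w).
\]
So $s$ too is an ex ante best reply to $p+\epsilon w$, and $s\in B_i^{n+1}$.\hfill$\blacksquare$

\bigskip

\noindent\textbf{Proof of Theorem 2}. We use induction on $n$.

(\textit{Basis step}) Both procedures start from $S$.

(\textit{Inductive step}) Assume $S^n=\bar S^n$. This set is nonempty by Theorem 1. Both $S_i^{n+1}$ and $\bar S_i^{n+1}$ lie in $S_i^n$, so fix $s\in S_i^n$. Let $D$ consist of the functions
\[
\mathbf{1}_{T(h)}\,\big(U_i(r^h,\cdot)-U_i(s^h,\cdot)\big),
\]
where $r\in S_i$ and $h$ is tested for $s$. A weight $w$ justifies $s$ if and only if $w\cdot d\leq 0$ for all $d\in D$.

Let a CPS $\mu$ witness $s\in\bar S_i^{n+1}$. Then $p:=\mu(\cdot|T)$ has support $T^n$, and it justifies $s$ by the chain rule. By Lemma 1(i), some $w\in W_i^n$ also justifies $s$. Hence so does $p+\epsilon w$, and Lemmas 3 and 1(i) give $s\in S_i^{n+1}$.

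Conversely, let $s\in S_i^{n+1}$. It is justified by a weight that cautiously believes both $T^n$ and $T$. Lemma 2 gives real weights $p$ and $q$ that justify $s$, with supports $T^n$ and $T$ respectively. Define $\mu(\cdot|C)$ by conditioning $p$ if $C$ meets $T^n$, and by conditioning $q$ otherwise. Equation \eqref{chain} is clear when $C$ and $C'$ use the same weight. In the remaining case $C$ meets $T^n$ and $C'$ does not, so both sides vanish. Thus $\mu$ is a CPS with the required supports. Each of its measures is a conditional of a weight that justifies $s$, so $s$ is optimal for $\mu$. Hence $s\in\bar S_i^{n+1}$.\hfill$\blacksquare$

\end{document}
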